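# A short proof of strong convergence of the generalized viscosity inertial Tseng's method with fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Mewomo, Ogunsola, and Alakoya for an inertial viscosity Tseng's method in a real Hilbert space. Their hypotheses are kept. In particular, the operator is pseudomonotone and Lipschitz with sequentially weakly lower semicontinuous norm on the feasible set, and the constraints come from finitely many multivalued demicontractive mappings satisfying demiclosedness and common endpoint conditions. We show directly that the distance to the limit eventually contracts at every step that ends outside a prescribed ball. This needs no preliminary bound on the iterates, no recursion for their squared distances to the limit, and no convergence lemma for real sequences.

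**Keywords.** Demicontractive multivalued mappings; Pseudomonotone operator; Strong convergence; Tseng's method; Viscosity approximation.

**2020 Mathematics Subject Classification.** 47J25, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $A:H\to H$, the *variational inequality problem* (VIP) asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$

Its solutions form the set $VI(C,A)$.

Korpelevich's extragradient method [1] uses two projections per step to solve (1.1) for monotone Lipschitz $A$. Tseng [2] replaced the second projection by an explicit correction:

$$\begin{cases} y_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=y_n-\lambda(Ay_n-Ax_n).\end{cases}$$

Vuong [3] analyzed the extragradient method for pseudomonotone, sequentially weakly continuous operators. For this class, Tan and Qin [4] obtained strong convergence by adding inertial and viscosity terms to Tseng's step. Mewomo, Ogunsola, and Alakoya [5] then relaxed the weak continuity and added multivalued fixed point constraints. Their main result, [5, Theorem 4.1], is the theorem proved here.

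Proofs of such results usually have three stages. They bound the iterates, derive a recursion for the squared distance to the limit, and apply a lemma on real sequences, such as that of Maingé [6] or of Saejung and Yotkaew [7]. In [5] these stages are Lemmas 4.4, 4.5, and 2.3. The most economical version we know is due to Sulaver [8, Lemmas 2.1 and 2.2]. It concerns a viscosity iteration without inertia and also has all three stages.

Our proof has the following features.

(i) One estimate for the unsquared distance replaces the three stages. The inertial error enters it additively, and the viscosity term is paired with a unit vector, so neither requires a bound on the iterates. At the indices where the distance fails to contract, this estimate gives boundedness, vanishing residuals, and a contradiction.

(ii) Weak limits are shown to solve (1.1) by one explicit perturbation of the test point. The direction of the perturbation is taken from [3], but the auxiliary tolerances and indices of [4, Lemma 3.2] and [5, Lemma 4.2] are not needed.

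(iii) Only basic Hilbert space facts and Banach's contraction principle are used without proof.

Several ideas come from earlier work. Examining the indices at which the distance fails to decrease is the idea of [6, 7]. Dividing a descent term by the viscosity parameter is a known device, used for instance in [8]. Related arguments that trap a sequence by descent outside a small or bounded set appear in [9, Lemma 4.2] and [10, Lemma 3.1]. Our lemmas are known in substance and are credited where they occur. The contribution is the argument in (i), together with the shortening in (ii).

Section 2 collects definitions and describes the two solution sets. Section 3 states the algorithm and its hypotheses, and Section 4 proves the theorem. Section 5 treats convex minimization, and Section 6 concludes.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed. The projection onto a nonempty closed convex set $K$ is characterized by

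$$y=P_Kw\iff y\in K\ \text{ and }\ \langle w-y,x-y\rangle\le0,\quad\forall x\in K. \tag{2.1}$$

Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with the Pompeiu–Hausdorff metric $\mathcal H$. For $S:H\to CB(H)$, put $F(S)=\{p:p\in Sp\}$. We use the following terms.

(1) $A$ is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$, for all $x,y\in H$.

(2) $S$ is *$k$-demicontractive*, where $0\le k<1$, if $F(S)\ne\emptyset$ and
$$\mathcal H(Sz,Sp)^2\le\|z-p\|^2+k\operatorname{dist}(z,Sz)^2,\quad\forall z\in H,\ p\in F(S).$$

(3) $I-S$ is *demiclosed at zero* if $z_n\rightharpoonup q$ and $\operatorname{dist}(z_n,Sz_n)\to0$ imply $q\in F(S)$.

(4) $S_1,\dots,S_m$ satisfy the *common endpoint condition* if $S_ip=\{p\}$ for every $i$ and every $p\in\bigcap_jF(S_j)$.

The first lemma is Minty's lemma, in the form given in [11]. The second combines Măruşter's inequality [12] with the description of fixed point sets by half-spaces in [13].

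**Lemma 2.1.** *Let $A$ be continuous and pseudomonotone. A point $p\in C$ belongs to $VI(C,A)$ if and only if*

$$\langle Ax,x-p\rangle\ge0,\quad\forall x\in C. \tag{2.2}$$

*Proof.* Pseudomonotonicity turns (1.1) into (2.2). Conversely, apply (2.2) at $p+t(x-p)$, divide by $t$, and let $t\downarrow0$. □

**Lemma 2.2.** *Let $S_1,\dots,S_m$ be $k$-demicontractive and satisfy the common endpoint condition. Then $p\in\bigcap_iF(S_i)$ if and only if*

$$2\langle z-v,z-p\rangle\ge(1-k)\|z-v\|^2,\quad\forall z\in H,\ v\in\textstyle\bigcup_iS_iz. \tag{2.3}$$

*Proof.* For a common fixed point $p$ and $v\in S_iz$,
$$\|v-p\|^2\le\mathcal H(S_iz,\{p\})^2\le\|z-p\|^2+k\|z-v\|^2.$$
Expanding $\|(z-p)-(z-v)\|^2$ on the left gives (2.3). Conversely, $z=p$ in (2.3) gives $S_ip=\{p\}$ for each $i$. □

## 3. The Algorithm

The setting is that of [5]. For $1\le i\le m$, the mapping $S_i:H\to CB(H)$ is $k_i$-demicontractive and $I-S_i$ is demiclosed at zero. The common endpoint condition holds, and $k=\max_ik_i$. The operator $G:H\to H$ is bounded and linear, with $\langle Gx,x\rangle\ge\hat\gamma\|x\|^2$ for all $x$, where $\hat\gamma>0$. The mapping $f:H\to H$ is a contraction with constant $\rho\in(0,1)$, and $0<\gamma<\hat\gamma/\rho$. The remaining hypotheses are:

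(A1) $\Omega=VI(C,A)\cap\bigcap_{i=1}^mF(S_i)\neq\emptyset$;

(A2) $A:H\to H$ is pseudomonotone and $L$-Lipschitz;

(A3) $\|Aq\|\le\liminf_n\|Aq_n\|$ whenever $q_n\in C$ and $q_n\rightharpoonup q$;

(A4) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\varepsilon_n>0$, and $\varepsilon_n/\alpha_n\to0$;

(A5) $\beta_{n,0}\in(0,1)$, $\sum_{i=0}^m\beta_{n,i}=1$, and $\liminf_n(\beta_{n,0}-k)\beta_{n,i}>0$ for $1\le i\le m$;

(A6) $\phi_n\ge0$ and $\sum_n\phi_n<\infty$.

**Algorithm 1** ([5]).

*Initialization.* Choose $\delta>0$, $\gamma_1>0$, $\phi\in(0,1)$, and $x_0,x_1\in H$.

*Iterative steps.* For $n\ge1$, set

$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\gamma_nAw_n),\\
z_n=y_n-\gamma_n(Ay_n-Aw_n),\\
u_n=\beta_{n,0}z_n+\sum_{i=1}^m\beta_{n,i}v_{n,i},\quad v_{n,i}\in S_iz_n,\\
x_{n+1}=\alpha_n\gamma f(w_n)+(I-\alpha_nG)u_n,
\end{cases}$$

where

$$\delta_n=\min\Big\{\frac{\varepsilon_n}{\|x_n-x_{n-1}\|},\ \delta\Big\},\qquad
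\gamma_{n+1}=\min\Big\{\frac{\phi\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \gamma_n+\phi_n\Big\}. \tag{3.1}$$

A fraction with zero denominator is read as $+\infty$.

**Remark 3.1.** The inertial step is used only through $\|w_n-x_n\|\le\varepsilon_n$. For large $n$, the weights $\beta_{n,1},\dots,\beta_{n,m}$ lie in $(0,1)$, since by (A5) they have a common sign and sum to $1-\beta_{n,0}$.

## 4. Convergence Analysis

The hypotheses of Section 3 are in force throughout this section. The first two lemmas are the usual estimates for the step sizes [14] and for the passage from $w_n$ to $u_n$ [2, 5].

**Lemma 4.1.** *The sequence $\{\gamma_n\}$ has a positive limit. If $\phi<\theta<1$, then $\|z_n-y_n\|\le\theta\|w_n-y_n\|$ for all large $n$.*

*Proof.* By (3.1), $\gamma_n\ge\min\{\gamma_1,\phi/L\}$ and $\gamma_n+\sum_{j\ge n}\phi_j$ is nonincreasing. Hence $\gamma_n$ has a positive limit, and $\gamma_n/\gamma_{n+1}\to1$. Finally, (3.1) gives $\|z_n-y_n\|\le\phi(\gamma_n/\gamma_{n+1})\|w_n-y_n\|$. □

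**Lemma 4.2.** *Let $p\in\Omega$. There is $c>0$ such that, for all large $n$,*

$$\|w_n-p\|^2-\|u_n-p\|^2\ge c\Big(\|w_n-y_n\|^2+\sum_{i=1}^m\|z_n-v_{n,i}\|^2\Big). \tag{4.1}$$

*Proof.* Since $w_n-\gamma_nAw_n-y_n=w_n-z_n-\gamma_nAy_n$, (2.1) gives

$$\gamma_n\langle Ay_n,y_n-x\rangle\le\langle w_n-z_n,y_n-x\rangle,\quad\forall x\in C. \tag{4.2}$$

For $x=p$, the left side is nonnegative by (2.2). Thus, by Lemma 4.1,

$$\begin{aligned}\|w_n-p\|^2-\|z_n-p\|^2&=2\langle w_n-z_n,y_n-p\rangle+\|w_n-y_n\|^2-\|z_n-y_n\|^2\\&\ge(1-\theta^2)\|w_n-y_n\|^2.\end{aligned}$$

Next, $z_n-u_n=\sum_{i=1}^m\beta_{n,i}(z_n-v_{n,i})$. By (2.3) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|z_n-p\|^2-\|u_n-p\|^2&=2\langle z_n-u_n,z_n-p\rangle-\|z_n-u_n\|^2\\&\ge\big[(1-k)-(1-\beta_{n,0})\big]\sum_{i=1}^m\beta_{n,i}\|z_n-v_{n,i}\|^2.\end{aligned}$$

Add the two inequalities and use (A5). □

For $p\in\Omega$, put
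$$s_n=\|w_n-p\|-\|u_n-p\|.$$
By (4.1), $s_n\ge0$ for large $n$. The next lemma is a strong quasi-nonexpansiveness and demiclosedness property of the kind used in [15].

**Lemma 4.3.** *If $s_n\to0$ and $w_n\rightharpoonup q$ along a subsequence, then $q\in\Omega$ and $u_n-w_n\to0$ along that subsequence.*

*Proof.* All limits are taken along the subsequence. The left side of (4.1) is at most $2s_n\|w_n-p\|\to0$. So $w_n-y_n\to0$ and $z_n-v_{n,i}\to0$, and consequently $z_n-y_n\to0$ and $z_n-u_n\to0$. Hence $u_n-w_n\to0$ and $y_n,z_n\rightharpoonup q$. It follows that $q\in C$ and, by demiclosedness, that $q\in\bigcap_iF(S_i)$.

If $Aq=0$, then $q\in VI(C,A)$. Otherwise $\liminf\|Ay_n\|>0$ by (A3). For $x\in C$, we then have

$$\xi_n:=x+\frac{\langle w_n-z_n,y_n-x\rangle}{\gamma_n\|Ay_n\|^2}\,Ay_n\to x.$$

Inequality (4.2) says exactly that $\langle Ay_n,\xi_n-y_n\rangle\ge0$. By pseudomonotonicity, $\langle A\xi_n,\xi_n-y_n\rangle\ge0$. Since $A\xi_n\to Ax$ and $\xi_n-y_n\rightharpoonup x-q$, we obtain $\langle Ax,x-q\rangle\ge0$. Lemma 2.1 gives $q\in VI(C,A)$. □

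**Theorem 4.1** ([5, Theorem 4.1]). *In the setting of Section 3, assume (A1)–(A6). Then every sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to the unique point $\hat x\in\Omega$ with $\hat x=P_\Omega(I-G+\gamma f)(\hat x)$. Equivalently, $\hat x$ is the unique point of $\Omega$ satisfying*

$$\langle(G-\gamma f)\hat x,\hat x-q\rangle\le0,\quad\forall q\in\Omega. \tag{4.3}$$

*Proof.* **The point $\hat x$.** Choose $\mu>0$ with $\tau:=\gamma\rho+2\mu<\hat\gamma$. From $\|(I-tG)x\|^2\le(1-2\hat\gamma t+\|G\|^2t^2)\|x\|^2$ we get

$$\|I-tG\|\le1-\tau t\quad\text{for all small }t>0. \tag{4.4}$$

The set $\Omega$ is closed and convex, because (2.2) and (2.3) are continuous affine inequalities in $p$. By (2.1), for every $t>0$ the fixed points of $P_\Omega(I-tG+t\gamma f)$ are exactly the solutions of (4.3) in $\Omega$. For small $t$, this mapping is a contraction with constant $1-2\mu t$. So $\hat x$ exists and is unique.

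**Convergence.** Take $p=\hat x$, and put $d_n=\|x_n-p\|$ and $b=\gamma f(p)-Gp$. Then

$$x_{n+1}-p-\alpha_nb=(I-\alpha_nG)(u_n-p)+\alpha_n\gamma\big(f(w_n)-f(p)\big).$$

For large $n$, we have $s_n\ge0$ and $\tau\alpha_n\le\frac12$, so (4.4) and $\|w_n-p\|\le d_n+\varepsilon_n$ give

$$\begin{aligned}\|x_{n+1}-p-\alpha_nb\|&\le(1-\tau\alpha_n)\big(\|w_n-p\|-s_n\big)+\gamma\rho\alpha_n\|w_n-p\|\\&\le(1-2\mu\alpha_n)d_n+\varepsilon_n-\tfrac12s_n.\end{aligned} \tag{4.5}$$

Fix $r>0$. We claim that

$$d_{n+1}\le\max\{r,\ (1-\mu\alpha_n)d_n\}\quad\text{for all large }n. \tag{4.6}$$

Suppose that this inequality fails on an infinite set $J$ of indices. For $n\in J$, let $e_n=(x_{n+1}-p)/d_{n+1}$. Pairing with this unit vector shows that the left side of (4.5) is at least $d_{n+1}-\alpha_n\langle b,e_n\rangle$. Since $d_{n+1}>(1-\mu\alpha_n)d_n$, we obtain

$$\mu d_n+\frac{s_n}{2\alpha_n}\le\frac{\varepsilon_n}{\alpha_n}+\langle b,e_n\rangle\quad\text{for large }n\in J. \tag{4.7}$$

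The right side is bounded. Therefore, along $J$, the points $x_n$ and $w_n$ are bounded and $s_n\to0$. Shrink $J$ so that $w_n\rightharpoonup q$, and take limits along $J$. By Lemma 4.3, $q\in\Omega$ and $u_n-w_n\to0$. Also $x_{n+1}-u_n=\alpha_n(\gamma f(w_n)-Gu_n)\to0$. Hence $x_{n+1}-x_n\to0$ and $x_{n+1}\rightharpoonup q$.

Since $d_{n+1}>r$, and $\langle b,q-p\rangle\le0$ by (4.3), it follows that

$$\liminf d_n\ge r\qquad\text{and}\qquad\langle b,e_n\rangle\le\frac{\langle b,x_{n+1}-q\rangle}{d_{n+1}}\to0.$$

Now (4.7) gives $\mu r\le0$, a contradiction. This proves (4.6).

Iterating (4.6) from a large index $N$ yields

$$d_{n+1}\le\max\Big\{r,\ d_N\prod_{j=N}^n(1-\mu\alpha_j)\Big\},\quad n\ge N.$$

The product tends to $0$ because $\sum_j\alpha_j=\infty$. Thus $d_n\le r$ for all large $n$. As $r>0$ was arbitrary, $x_n\to\hat x$. □

**Remark 4.1.** The proof in [5] uses the bound $\|I-tG\|\le1-\hat\gamma t$ from [16]. This bound can fail if $G$ is not self-adjoint. For example, if $G=I+R$ with $R$ the rotation of the plane by a right angle, then $\hat\gamma=1$ and $\|I-tG\|^2=(1-t)^2+t^2$. Estimate (4.4) holds for every $G$ allowed in Section 3.

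## 5. Applications

**5.1. Convex minimization with fixed point constraints.** The result [5, Theorem 5.1] follows as well. As usual for monotone operators (compare [4, Remark 3.2]), no condition such as (A3) is needed.

**Theorem 5.1.** *In the setting of Section 3, assume (A4)–(A6). Let $\psi:H\to\mathbb R$ be convex and differentiable with Lipschitz gradient, and suppose that $\Gamma=\arg\min_C\psi\cap\bigcap_iF(S_i)\ne\emptyset$. Then Algorithm 1 with $A=\nabla\psi$ converges strongly to the unique point $\hat x=P_\Gamma(I-G+\gamma f)(\hat x)$.*

*Proof.* Here $A$ is monotone and $VI(C,A)=\arg\min_C\psi$, so (A1) and (A2) hold. Condition (A3) was used only in Lemma 4.3, to show that $q\in VI(C,A)$. Along the subsequence considered there, monotonicity and (4.2) give
$$\langle Ax,y_n-x\rangle\le\gamma_n^{-1}\langle w_n-z_n,y_n-x\rangle\to0,\quad\forall x\in C.$$
So $q$ satisfies (2.2), and the proof of Theorem 4.1 applies. □

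## 6. Conclusion

We proved the strong convergence theorem of [5] under its original hypotheses, including the existence and uniqueness of the limit point. After the one-step estimates, convergence follows from inequality (4.7). It does the work of the boundedness lemma, the squared recursion, and the lemma on real sequences used in earlier proofs.
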